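# Least-Squares Temporal Difference Learning in Almost Linear Time on Sparse Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of least-squares temporal difference learning (LSTD) on large sparse feature spaces, such as tile codings. We give a multilevel algorithm that computes the LSTD solution for a trajectory of $n$ states and $k$ tilings in $(kn)^{1+o(1)}$ operations, provided that consecutive states differ in at most one tile. The bound does not depend on the number of features, the discount factor or the conditioning. If two tiles may change in a step, the problem is as hard as solving general sparse linear systems. For arbitrary trajectories, we show that a graph penalty on the weights restores almost linear time. On grid tilings this penalty preserves the usual finite sample rate of LSTD.

## 1 Introduction

Linear policy evaluation is often carried out with a very large number $D$ of features, of which only $k$ are active in any state. Tile coding is the standard example [1, 2]. On such spaces a gradient update costs $O(k)$, but the number of updates needed depends on the conditioning of the problem. LSTD [3] makes better use of the data, but it requires the solution of a non-symmetric $D\times D$ linear system.

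Much work has gone into avoiding that system. Ghavamzadeh et al. [4] apply LSTD after a random projection. Milani Fard et al. [5] build Bellman error features from many small projections, at the price of a bias proportional to the norm of the target weights. They regard LSTD on the original space as computationally out of reach, and they leave the analysis of sparse linear solvers as future work. Here we carry out such an analysis and show that LSTD can often be computed in time almost linear in the size of the data.

We prove three main results. First, if a tile-coded trajectory crosses one tile boundary at a time, unregularized LSTD takes $(kn)^{1+o(1)}$ operations, for any number of tilings and any discount factor. Second, this hypothesis is sharp: three tilings with two crossings per step can encode a general sparse linear system. Third, for every trajectory and all bounded $k$-sparse features, LSTD penalized by the Laplacian of any connected graph with $m$ edges takes about $k^{5/2}(n+m)^{1+o(1)}/\sqrt{1-\gamma}$ operations. For grid tilings, the resulting estimate has error $\tilde O(\sqrt{D/n})$ in the realizable case, with no assumption on eigenvalues, mixing or the norm of the weights.

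The third result rests on a statement of independent interest. The sum of a connected unweighted Laplacian and the Gram matrix of *any* bounded sparse rows can be inverted in almost linear time. Such a matrix need not be diagonally dominant, and its condition number can be polynomially large.

## 2 Notations and Background

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{Sym}M=(M+M^T)/2$. For a positive definite $S$, let
$$\|u\|_S^2=u^TSu,\qquad [M]_S=\sup_{u,v\ne0}\frac{|u^TMv|}{\|u\|_S\|v\|_S}.$$
Running times count exact arithmetic operations. The letter $C$ denotes universal constants, $\epsilon\in(0,1)$ is an accuracy, and $\xi\in(0,1/2)$ is a failure probability. On inputs of size $s$, the notation $\hat O(\cdot)$ hides a factor
$$\exp\big(O(\sqrt{\log s\,\log\log s})\big)\operatorname{polylog}(1/\xi).$$

A *solver for $(M,S)$* is a routine that, given any $b$, returns $\hat w$ with
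$$\|\hat w-M^{-1}b\|_S\le\tfrac12\|M^{-1}b\|_S.$$
Applying it repeatedly to the residual gives relative error $\eta$ after $\lceil\log_2(1/\eta)\rceil$ calls and multiplications by $M$. We call this *refinement*. It also lets us replace $S$ by any $S'$ with $S/c\preceq S'\preceq cS$, using $O(\log 2c)$ calls.

### 2.1 Tile Coding and LSTD

A fixed policy generates a trajectory with features $x_1,\dots,x_n\in[-1,1]^D$ and rewards $|r_t|\le R_{\max}$. Each $x_t$ is given by its at most $k$ non-zero entries. In a *tile coding*, the state space is partitioned in $k$ ways, called tilings, and $x_t$ indicates the $k$ tiles that contain the state. We call these $k$ tiles a *cell*.

Let $X$ have rows $x_t^T$, let $\gamma$ be the discount factor, and put $\alpha=1-\gamma$. For $f\in\mathbb R^n$, define $(\nabla f)_t=f_t-f_{t+1}$, with $f_{n+1}=0$. We use the pathwise form of LSTD [4, 6], which solves
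$$Aw=X^Tr,\qquad A=X^T(\alpha I+\gamma\nabla)X. \tag{1}$$
Summation by parts gives
$$\langle f,\nabla f\rangle=\tfrac12\|\nabla f\|^2+\tfrac12f_1^2. \tag{2}$$
Thus $\alpha I+\gamma\nabla$ has a positive definite symmetric part for all $\gamma\in[0,1]$. It follows that (1) has a solution and that the fitted values $Xw$ are unique.

A tile-coded trajectory is *local* if consecutive states differ in at most one tile. In Albus's original scheme [1], $k$ grids of width $k$ are staggered by one lattice unit along the diagonal, so every nearest-neighbour walk on the lattice is local. Additive value functions on a factored system give another example, when one variable changes at a time.

### 2.2 Fast Methods for LSTD and Sparse Systems

Incremental LSTD [7] exploits sparsity to spend $O(D)$ per step on an approximate solution. Stochastic approximation of LSTD [8] has cheap steps, but its rate depends on the smallest eigenvalue. Truncation [9] and sketching [4, 10] change the fixed point. General linear algebra solves (1) in $O(knD)$ operations by Krylov methods, or in $O(k^2n+D^\omega)$ by elimination, where $\omega$ is the exponent of matrix multiplication.

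Faster solvers exist for Laplacians [11] and directed Laplacians [12]. The latter cover LSTD with one tiling. With several tilings, $A$ has off-diagonal entries of both signs and is not diagonally dominant. Kyng and Zhang [13] showed that several mild extensions of Laplacian systems are already as hard as general systems. We know of no earlier almost linear bound for (1) with an arbitrary number of tilings.

Our method borrows several ideas. Recursive preconditioning is used in [11], and over a sequence of ridge penalties for dense systems in [14]. Adding a multiple of an undirected Laplacian to a non-symmetric matrix, and removing it by iteration, is the partial symmetrization of [15]. In one proof we sample rows along a chain of regularized matrices, in the spirit of [16], with scores estimated by random projections [17]. Preconditioning by the symmetric part goes back to [18]. The new step is to coarsen *along a walk*. This shrinks the problem by the same factor that the added Laplacian costs in iterations.

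### 2.3 Laplacians and Approximate Elimination

Take a connected weighted graph on the features and one extra *ground* vertex $o$, and set $w_o=0$. Its *grounded Laplacian* is the positive definite matrix $L$ with $w^TLw=\sum_{\{a,b\}}\mu_{ab}(w_a-w_b)^2$, where the $\mu_{ab}$ are the edge weights.

We use the approximate partial Cholesky factorization of Durfee et al. [19], which builds on [20]. The form below is obtained by keeping $o$ among the uneliminated vertices, deleting its row and column, and rescaling.

**Lemma 1** ([19]). *Let $L$ be a grounded Laplacian with $m$ edges, and partition the features into $F$ and $T$. In $m\operatorname{polylog}(m/\xi)$ operations one can compute a matrix $R=[R_F\ R_T]$ and a grounded Laplacian $L'$ on $T$ such that, with probability at least $1-\xi$,*
$$L\preceq R^TR+L'\preceq\tfrac{21}{20}L.$$
*Here $L'$ is padded with zeros and has $(|T|+1)\operatorname{polylog}(m/\xi)$ edges. The matrix $R$ has $m\operatorname{polylog}(m/\xi)$ non-zero entries, and $R_F$ is invertible and triangular up to a permutation.*

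## 3 Multilevel LSTD

Adding $\beta L$ to a linear system penalizes weights that vary quickly over the graph. For large $\beta$, the rest of the matrix can then be replaced by a coarse version that involves few features. All other features appear only in $L$, and Lemma 1 eliminates them.

Formally, a *ladder* over $L$ consists of numbers $1=\beta_0\le\dots\le\beta_J$, sets $\{1,\dots,D\}=T_0\supseteq\dots\supseteq T_J=\emptyset$, and matrices $N_j,H_j$ that vanish outside $T_j\times T_j$. With $S_j=H_0+\beta_jL$, we require
$$\operatorname{Sym}N_j\succeq H_j\succeq0,\qquad [N_j-N_0]_{S_j}\le\tfrac1{20},\qquad [H_j-H_0]_{S_j}\le\tfrac1{20}. \tag{3}$$

> **Algorithm 1: Multilevel Solver**
>
> **Input:** A ladder over $L$ and a vector $b$.
> **Output:** $\mathrm{Solve}_0(b)$, an approximation of $(N_0+L)^{-1}b$.
>
> **Preprocessing.** Set $L_0=L$. For $j=0,\dots,J-1$, apply Lemma 1 to $L_j$ with $T=T_{j+1}$, obtaining $R_j$ and $L_{j+1}$.
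>
> **$\mathrm{Solve}_j(b)$**, for the matrix $M_j=N_j+\beta_jL_j$ on $T_j$. Run the iteration of Lemma 8, or of Lemma 9 if $N_j=H_j$, with preconditioner $M_j^+=N_j+\beta_{j+1}L_j$. Solve each system in $M_j^+$ by refinement of $\mathrm{Coarse}_j$.
>
> **$\mathrm{Coarse}_j(b)$**, with $R=R_j$, $T=T_{j+1}$ and $F=T_j\setminus T$.
> 1. Solve $R_F^Tz=b_F$.
> 2. If $T\neq\emptyset$, set $w_T=\mathrm{Solve}_{j+1}(b_T-R_T^Tz)$, refined to relative error $1/8$.
> 3. Solve $R_Fw_F=z/\beta_{j+1}-R_Tw_T$, and return $w$.

### Running Time Analysis

All proofs are in the appendix. We begin with the cost of the algorithm on a general ladder.

**Theorem 2.** *Consider a ladder over a grounded Laplacian with $m$ edges. Let $s_j$ bound both $|T_j|+1$ and the cost of multiplying by $N_j$, with $s_0\ge m$. Put $\kappa_j=\beta_{j+1}/\beta_j$ and*
$$c_j=\begin{cases}C\sqrt{\kappa_j}\log^2(2\kappa_j)&\text{if }N_j=H_j,\\ C\kappa_j\log^2(2\kappa_j)&\text{otherwise.}\end{cases}$$
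*With probability at least $1-\xi$, Algorithm 1 is a solver for $(N_0+L,S_0)$. The preprocessing and each call cost at most*
$$\operatorname{polylog}(mJ/\xi)\sum_{j<J}c_0c_1\cdots c_j\,s_j. \tag{4}$$

We therefore need ladders whose sizes $s_j$ fall about as fast as the products $c_0\cdots c_j$ grow. A local trajectory supplies one.

**Theorem 3.** *Consider a local trajectory of length $n$ on $k$ tilings, and any $\gamma\in[0,1]$. With probability at least $1-\xi$, one can compute $\hat w$ with $\|\hat w-w\|_\infty\le\epsilon R_{\max}$, where $w$ is an exact solution of (1), using*
$$\hat O(kn)\log(2/\epsilon)$$
*operations and $kn\operatorname{polylog}(kn/\xi)$ memory.*

The idea is as follows. On a local trajectory, each change in predicted value is a difference of two weights. Hence $L=X^T\nabla^T\nabla X$ is a Laplacian, and by (2) it is dominated by $4\operatorname{Sym}A$. After adding a multiple of $\rho L$, we may keep only every $\rho$-th state. This costs a factor $\rho$ in iterations and saves a factor $\rho$ in size. Once $\rho$ exceeds the horizon $1/\alpha$, the multiple must grow like $\rho^2$. By then the system is essentially symmetric, and acceleration restores the balance.

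The next theorem requires no relation between the data and the graph. Its proof coarsens along a tour of a spanning tree.

**Theorem 4.** *Let $Y$ have $p$ rows, each with at most $k$ non-zero entries and squared norm at most $k$. Let $L$ be the grounded Laplacian of any connected unweighted graph with $m$ edges, and let $S=Y^TY+L$. With probability at least $1-\xi$, a solver for $(S,S)$ can be built and applied in $\hat O(k^{5/2}(p+m))$ operations.*

For such an $L$, define the penalized LSTD solution
$$w_L=(A+L)^{-1}X^Tr. \tag{5}$$
Each edge acts as a single pseudo-observation that two weights are equal.

**Theorem 5.** *Consider any trajectory of $k$-sparse features, any $\gamma\in[0,1)$, and any $L$ as in Theorem 4. With probability at least $1-\xi$, one can compute $\hat w$ with $\|\hat w-w_L\|_\infty\le\epsilon R_{\max}$ in*
$$\hat O\left(\frac{k^{5/2}(n+m)}{\sqrt{1-\gamma}}\right)\log^3\frac2{(1-\gamma)\epsilon}$$
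*operations.*

### Finite Sample Analysis

Suppose that the state space is a box covered by $k$ grid tilings, no two of which share a boundary hyperplane. This holds almost surely for random offsets. In each tiling, choose a spanning tree of the graph joining tiles that share a facet inside the box. Join the $k$ tiles of one reference state to the ground. Let $L$ be the grounded Laplacian of the resulting tree, which has $D$ edges.

Bounded values do not force small weights, because large slopes in different tilings can cancel. They do force adjacent tiles to have similar weights, so this penalty adds little bias.

**Lemma 6.** *In this setting, suppose that the value function equals $\langle w^*,x\rangle$ at every state, and let $V_{\max}=R_{\max}/(1-\gamma)$. With probability at least $1-\xi$,*
$$\frac{\|X(w_L-w^*)\|}{\sqrt n}\le\frac{V_{\max}}{(1-\gamma)\sqrt n}\left(\sqrt{D\log\Big(2+\frac{kn}D\Big)+2\log\frac1\xi}+2\sqrt D+1\right).$$

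Up to logarithms, this has the order of the estimation term for pathwise LSTD in [6], without its dependence on the smallest eigenvalue of the Gram matrix. By Theorem 5, the rate is attained on every trajectory in $(n+D)^{1+o(1)}$ operations, for fixed $k$ and $\gamma$.

## 4 Hardness Analysis

Theorem 3 assumes locality, and Theorem 5 adds a penalty. The following result shows what happens when there is no penalty and locality is relaxed by one tile.

**Theorem 7.** *Fix $\gamma\in[0,1]$ and $c\ge1$. Consider trajectories on three tilings in which consecutive states differ in at most two tiles. Suppose that, for all such inputs, some algorithm finds weights whose fitted values are each within $\epsilon R_{\max}$ of those of LSTD, in $n^c\operatorname{polylog}(n/\epsilon)$ operations.*

*Then every consistent system $Gz=b$, where $G$ has $s$ non-zero integer entries of magnitude $s^{O(1)}$, can be solved to residual $\|G\hat z-b\|_\infty\le\epsilon\|b\|_\infty$ in $s^c\operatorname{polylog}(s/\epsilon)$ operations.*

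The reduction is elementary and in the style of [13]. A cell of three tiles can express an addition gate, and a second tile change lets the trajectory move between gates without creating further equations. Extending Theorem 3 to these trajectories would therefore give an almost linear algorithm for general sparse systems.

## 5 Discussion

We have shown that LSTD on a sparse space can be computed without reducing the dimension, in time almost linear in the data. Sparsity alone does not explain this, as Theorem 7 shows. The algorithm relies on a connected graph over the features. A local trajectory provides that graph itself, and in a grid tiling it can be added without changing the order of the error bound.

The results are asymptotic. We have not optimized the subpolynomial factors, analysed rounding errors or run experiments. We also need the basis in which the features are sparse, whereas the projections of [5] do not.

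Two questions remain. The first is whether the factor $(1-\gamma)^{-1/2}$ in Theorem 5 can be removed. The second is whether the subpolynomial overhead can be made polylogarithmic.

# Appendix

We first analyse two classical iterations under inexact preconditioning. We then prove the results in the order in which they were stated.

## 6 Error Bounds for Inexact Iterations

**Lemma 8.** *Let $\operatorname{Sym}M\succeq S\succ0$, let $S\preceq S^+\preceq\kappa S$, and put $M^+=M+S^+-S$. A solver for $(M,S)$ is obtained from $O(\kappa\log^22\kappa)$ calls to a solver for $(M^+,S^+)$, and as many multiplications by $M$ and $M^+$.*

*Proof.* For any $u$, put $v=u-(M^+)^{-1}Mu$. Then $M^+v=(S^+-S)u$. Since $0\preceq S^+-S\preceq(1-1/\kappa)S^+$,
$$\|v\|_{S^+}^2\le v^TM^+v\le(1-1/\kappa)\|v\|_{S^+}\|u\|_{S^+}.$$
In particular, $\|(M^+)^{-1}Mu\|_{S^+}\le2\|u\|_{S^+}$.

Starting from zero, iterate $\hat w\leftarrow\hat w+(M^+)^{-1}(b-M\hat w)$, refining each solve to relative error $1/(4\kappa)$. Each step multiplies the error in the $S^+$ norm by at most $1-1/(2\kappa)$. After $O(\kappa\log2\kappa)$ steps, the relative error is at most $1/(2\sqrt\kappa)$ in that norm, and hence at most $1/2$ in the $S$ norm. ∎

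The second lemma concerns the heavy-ball method [21]. See [22] for earlier analyses with inexact solves.

**Lemma 9.** *Let $G$ be self-adjoint in the $S$ inner product, with spectrum in $[1/\kappa,1]$, and let $w$ be unknown. Suppose that for any $\hat w$ we can evaluate $G(w-\hat w)$ with error at most $\|w-\hat w\|_S/(64\kappa^2)$ in the $S$ norm. Then $O(\sqrt\kappa\log2\kappa)$ evaluations give $\hat w$ with $\|\hat w-w\|_S\le\|w\|_S/2$.*

*In particular, if $M=S$ in Lemma 8, then $O(\sqrt\kappa\log^22\kappa)$ calls suffice.*

*Proof.* Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $a=(1+q)^2\le4$. Start from $w_0=w_{-1}=0$, write $u_i=w-w_i$, and iterate
$$w_{i+1}=w_i+a(Gu_i+\zeta_i)+q^2(w_i-w_{i-1}),$$
where $\zeta_i$ is the evaluation error. Then
$$u_{i+1}=\big((1+q^2)I-aG\big)u_i-q^2u_{i-1}-a\zeta_i.$$

The operator multiplying $u_i$ has spectrum in $[-2q,2q]$. On an eigenspace with eigenvalue $2q\cos\varphi$, the fundamental solution of the recurrence is $q^i\sin((i+1)\varphi)/\sin\varphi$, which has modulus at most $(i+1)q^i$. Since $\sum_i(i+1)q^i=(1-q)^{-2}\le\kappa$, we obtain
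$$\|u_i\|_S\le2(i+1)q^i\|w\|_S+\frac1{16\kappa}\max_{l<i}\|u_l\|_S.$$
By induction, $\|u_i\|_S\le4\kappa\|w\|_S$. The last term is therefore at most $\|w\|_S/4$. The first term is also at most $\|w\|_S/4$ for some $i=O(\sqrt\kappa\log2\kappa)$.

For the final claim, take $G=(S^+)^{-1}S$. Then $G(w-\hat w)=(S^+)^{-1}(b-S\hat w)$, and $\|Gu\|_{S^+}\le\|u\|_S$ for all $u$. Refinement to relative error $1/(64\kappa^2)$ gives the required evaluation. ∎

## 7 Proof of Theorem 2

Condition on the success of all applications of Lemma 1, each run with failure probability $\xi/J$. The algorithm is then deterministic. Put $\tilde L_j=R_j^TR_j+L_{j+1}$.

For $v$ defined on $T_{j+1}$, the minimum of $w^T\tilde L_jw$ over extensions $w$ of $v$ equals $v^TL_{j+1}v$. Since $\tilde L_j\succeq L_j$, induction gives
$$v^TL_jv\ge\bar v^TL\bar v\qquad\text{for all }v\in\mathbb R^{T_j}, \tag{6}$$
where $\bar v\in\mathbb R^D$ is the extension of $v$ with the least $L$ norm.

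Let $W_j=H_j+\beta_jL_j$. We show by downward induction that $\mathrm{Solve}_j$ is a solver for $(M_j,W_j)$. Fix $j<J$, write $\beta=\beta_{j+1}$, and define on $T_j$
$$W^+=H_j+\beta L_j,\qquad B=N_{j+1}+\beta\tilde L_j,\qquad\tilde W=H_{j+1}+\beta\tilde L_j.$$

**Comparing adjacent levels.** By (3), (6) and $S_j\preceq S_{j+1}$,
$$\|\bar v\|_{S_{j+1}}^2\le v^TH_jv+\tfrac1{20}\|\bar v\|_{S_{j+1}}^2+\beta v^TL_jv.$$
Hence $\|\bar v\|_{S_{j+1}}^2\le\frac{20}{19}\|v\|_{W^+}^2$. The matrices $N_j$ and $N_{j+1}$ vanish outside $T_j\times T_j$, and (3) gives $[N_j-N_{j+1}]_{S_{j+1}}\le1/10$. Evaluating on extensions yields $[N_j-N_{j+1}]_{W^+}\le2/19$. The same bound holds for $H_j-H_{j+1}$. Adding the error $1/20$ from Lemma 1,
$$[B-M_j^+]_{W^+}\le\tfrac16,\qquad[\tilde W-W^+]_{W^+}\le\tfrac16. \tag{7}$$

Let $y=(M_j^+)^{-1}b$ and $w=B^{-1}b$. We have $\operatorname{Sym}B\succeq\frac56W^+$ and $B(w-y)=(M_j^+-B)y$. Taking the inner product with $w-y$ gives
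$$\|w-y\|_{W^+}\le\tfrac15\|y\|_{W^+}. \tag{8}$$

**The coarse solve.** With $z=\beta R_jw$, the equation $Bw=b$ reads
$$R_F^Tz=b_F,\qquad M_{j+1}w_T=b_T-R_T^Tz.$$
Thus $\mathrm{Coarse}_j$ computes $w$ exactly, except for the error in its second step. That step is absent when $j=J-1$. The output $\hat w$ satisfies $R_j(\hat w-w)=0$, so the induction hypothesis gives
$$\|\hat w-w\|_{\tilde W}=\|\hat w_T-w_T\|_{W_{j+1}}\le\tfrac18\|w_T\|_{W_{j+1}}\le\tfrac18\|w\|_{\tilde W}.$$
Together with (7) and (8),
$$\|\hat w-y\|_{W^+}\le\Big(\tfrac15+\tfrac18\sqrt{\tfrac75}\cdot\tfrac65\Big)\|y\|_{W^+}\le\tfrac12\|y\|_{W^+}.$$
So $\mathrm{Coarse}_j$ is a solver for $(M_j^+,W^+)$.

**The outer iteration.** We have $\operatorname{Sym}M_j\succeq W_j$, $W_j\preceq W^+\preceq\kappa_jW_j$ and $M_j^+=M_j+W^+-W_j$. Lemmas 8 and 9 now complete the induction.

One call to $\mathrm{Solve}_j$ makes at most $c_j$ calls to $\mathrm{Solve}_{j+1}$. It also performs $O(c_j)$ triangular solves with $R_j$ and multiplications by $R_j$, $M_j$, $M_j^+$ and $M_{j+1}$. Each operation with a matrix of level $j$ costs $s_j\operatorname{polylog}(mJ/\xi)$, as does the preprocessing of that level. Summing over levels gives (4). ∎

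## 8 Proofs of the Running Time Bounds

Both ladders use the following operator. For an integer $\rho<n$, split $1,\dots,n$ into consecutive blocks starting at the times $t_i=1+(i-1)\rho$. Let $E_\rho f$ equal $f_{t_i}$ throughout block $i$. For $\rho\ge n$, let $E_\rho=0$. We assume $n\geq3$, since smaller cases are trivial.

**Lemma 10.** *For all $f,g\in\mathbb R^n$:*

1. $\|f-E_\rho f\|\le\rho\|\nabla f\|$.
2. $|\langle f,\nabla g\rangle-\langle E_\rho f,\nabla E_\rho g\rangle|\le\rho\|\nabla f\|\,\|\nabla g\|$.

*Moreover, for any matrices $Y,Y'$ and $S=Y^TY+\beta L$:*

3. *If $\|(Y-Y')u\|\le\theta\sqrt\beta\,\|u\|_L$ for all $u$, then $[Y^TY-Y'^TY']_S\le\theta+\theta^2$.*

*Proof.* Each entry of $f-E_\rho f$ is, up to sign, a sum of at most $\rho$ entries of $\nabla f$. Each entry of $\nabla f$ occurs in at most $\rho$ of these sums. Cauchy–Schwarz gives part 1.

Telescoping within blocks gives $\langle E_\rho f,\nabla E_\rho g\rangle=\langle E_\rho f,\nabla g\rangle$. The difference in part 2 is therefore $\langle f-E_\rho f,\nabla g\rangle$, and part 1 applies.

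For part 3, expand $Y'=Y+(Y'-Y)$ to get
$$|u^T(Y^TY-Y'^TY')v|\le\theta\sqrt\beta\big(\|Yu\|\|v\|_L+\|u\|_L\|Yv\|\big)+\theta^2\beta\|u\|_L\|v\|_L,$$
and apply Cauchy–Schwarz. ∎

### 8.1 Proof of Theorem 3

**The graph.** Give weight zero to the unvisited tiles and discard them. A constant can be moved from all weights of one tiling to all weights of another without changing $Xw$. We may therefore fix to zero the weights of the tiles of $x_n$ in tilings $2,\dots,k$. Delete these columns of $X$, which preserves its range, and identify those tiles with the ground.

By locality, each entry of $\nabla Xw$ is now zero or has the form $w_a-w_b$. This includes the last entry, for which $b=o$. The resulting multigraph is connected, because following the trajectory leads from any tile to the tile of $x_n$ in the same tiling. Hence
$$L=X^T\nabla^T\nabla X$$
is a grounded Laplacian with at most $n$ edges. From (2), $\|\nabla\|\le2$, and Lemma 10 with $\rho=n$, we get
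$$\operatorname{Sym}A\succeq\alpha X^TX+\tfrac\gamma2L\succeq\tfrac14L,\qquad X^TX\preceq n^2L. \tag{9}$$

**The ladder.** Let $\ell=\lceil\exp\sqrt{\log n\log\log n}\,\rceil$ and $\rho_j=\ell^j$. Let $J$ be the first index with $\rho_J\ge n$. Put $N_0=A$ and $H_0=\alpha X^TX$. For $j\ge1$, put $X_j=E_{\rho_j}X$ and
$$\beta_j=2500\max(\rho_j,\alpha\rho_j^2),\qquad H_j=\alpha X_j^TX_j,$$
$$N_j=\begin{cases}H_j+\gamma X_j^T\nabla X_j&\text{if }\alpha\rho_j<1,\\ H_j&\text{if }\alpha\rho_j\ge1.\end{cases}$$
Let $T_j$ index the non-zero columns of $X_j$. These sets are nested, and $T_J=\emptyset$. By (2), $\operatorname{Sym}N_j\succeq H_j$.

Apply part 3 of Lemma 10 with $Y=\sqrt\alpha X$, $Y'=\sqrt\alpha X_j$ and $\theta=\rho_j\sqrt{\alpha/\beta_j}\le1/50$. It gives
$$[H_j-H_0]_{S_j}\le\tfrac1{50}+\tfrac1{2500}.$$
If $\alpha\rho_j<1$, part 2 gives
$$[X_j^T\nabla X_j-X^T\nabla X]_{S_j}\le\rho_j/\beta_j\le\tfrac1{2500}.$$
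If $\alpha\rho_j\ge1$, the inequality $|\langle Xu,\nabla Xv\rangle|\le\|Xu\|\|v\|_L$ gives
$$[X^T\nabla X]_{S_j}\le(\alpha\beta_j)^{-1/2}\le\tfrac1{50}.$$
In both cases (3) holds.

**The cost.** For $j<J$, the matrix $X_j$ has at most $2n/\ell^j$ blocks of identical rows. Multiplying block by block gives $s_j=O(kn/\ell^j)$.

Consider $j\ge1$. If $\alpha\rho_{j+1}\le1$, then $\kappa_j=\ell$. If $\alpha\rho_j\ge1$, then $\kappa_j=\ell^2$ and $N_j=H_j$. In both cases $c_j=O(\ell\log^2\ell)$. This leaves $j=0$ and at most one other index, for which $\kappa_j=O(\ell^2)$. The sum in (4) is therefore at most
$$\sum_{j<J}\ell^2(C\ell\log^2\ell)^{j+1}\frac{kn}{\ell^j}\le kn\,\ell^3J(C\log^2\ell)^J=\hat O(kn), \tag{10}$$
because $J=O(\sqrt{\log n/\log\log n})$. The stored factors and iterates occupy $\operatorname{polylog}(kn/\xi)\sum_js_j$ memory, which is within the claimed bound.

**Removing the Laplacian.** We now have a solver for $(A+L,S_0)$. By (9), $O(\log n)$ calls give a solver for $(A+L,\frac54L)$. Lemma 8, with $S=L/4$ and $\kappa=5$, then gives a solver for $(A,L/4)$.

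Every tile is within $n$ edges of the ground, so $\|u\|_\infty\le\sqrt n\|u\|_L$. Also, (9) gives
$$\tfrac14\|w\|_L^2\le\langle Xw,r\rangle\le n^{3/2}R_{\max}\|w\|_L.$$
Refinement to relative error $\epsilon/(4n^2)$ completes the proof. ∎

### 8.2 Proof of Theorem 4

**A walk on the features.** Take a depth-first tour of a spanning tree, starting and ending at the ground. For every non-zero entry $Y_{ia}$, insert one pause at vertex $a$ and assign that time to the entry. This gives a walk $a_1,\dots,a_{h+1}$, with $a_{h+1}=o$ and $h\le2D+kp$.

Define $(Pw)_t=w_{a_t}$ for $t\le h$. In this proof, $\nabla$ and $E_\rho$ act on $\mathbb R^h$. The tour uses each tree edge twice, so
$$\|\nabla Pw\|^2\le2\|w\|_L^2.$$
Let row $i$ of $\Gamma$ hold each entry $Y_{ia}$ at its assigned time. Then $Y=\Gamma P$. The rows of $\Gamma$ have disjoint supports, so $\|\Gamma\|^2\le k$.

Define $\ell$, $\rho_j$ and $J$ as before, with $h$ in place of $n$. Put $H_0=Y^TY$. For $j\ge1$, put
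$$\beta_j=5000k\rho_j^2,\qquad Y_j=\Gamma E_{\rho_j}P.$$
The rows of $Y_j$ have at most $k$ non-zero entries. For $j<J$, these lie in the set $T_j$ of features visited at the starts of blocks, and $|T_j|\le2h/\ell^j$. These sets are nested, and we take $T_J=\emptyset$. Lemma 10 gives $\|(Y-Y_j)w\|\le\rho_j\sqrt{2k}\|w\|_L$, and hence
$$[Y_j^TY_j-H_0]_{S_j}\le\tfrac1{50}+\tfrac1{2500}. \tag{11}$$

**Sampling the rows.** The matrix $Y_j$ has few non-zero columns, but it still has $p$ rows $y_i^T$. Put $\tau_i=y_i^TS_j^{-1}y_i$. By (11), $Y_j^TY_j\preceq2S_j$. Its rank is at most $|T_j|$, so $\sum_i\tau_i\le2|T_j|$.

Suppose that we know numbers $\hat\tau_i\in[\tau_i,4\ell^2\tau_i]$. Let $\Lambda=C\log(DJ/\xi)$. Keep each non-zero row independently with probability $q_i=\min(1,\Lambda\hat\tau_i)$, and set
$$N_j=H_j=\sum_{i\text{ kept}}y_iy_i^T/q_i.$$

We use the matrix Bernstein inequality [23]. For independent centred symmetric $D\times D$ matrices $Z_i$ with $\|Z_i\|\le a$ and $\|\sum_i\mathbb EZ_i^2\|\le v$, it states that
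$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2}{2v+2at/3}\Big).$$
After conjugation by $S_j^{-1/2}$, our centred summands have $a=1/\Lambda$ and $v=2/\Lambda$. So for a large enough $C$, with probability at least $1-\xi/(4J)$,
$$[H_j-Y_j^TY_j]_{S_j}\le\tfrac1{50},$$
and, by a scalar Chernoff bound, only $O(\ell^2(|T_j|+1)\Lambda)$ rows are kept. With (11), this proves (3) at level $j$.

**Computing the scores.** We build the levels in the order $j=J-1,\dots,1$, starting from $H_J=0$. When level $j$ is reached, the matrices $H_0,H_{j+1},\dots,H_J$ already form a ladder over $\beta_{j+1}L$. Its numbers are $1,1,\beta_{j+2}/\beta_{j+1},\dots,\beta_J/\beta_{j+1}$. Theorem 2 thus gives a solver for $(S_{j+1},S_{j+1})$.

Put $\sigma_i=y_i^TS_{j+1}^{-1}y_i$, which lies in $[\tau_i/\ell^2,\tau_i]$. Write $S_{j+1}=U^TU$, where $U$ stacks $Y$ and the scaled edge incidence matrix. Then $\sigma_i=\|US_{j+1}^{-1}y_i\|^2$.

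Let $\Phi$ be a $(p+m)\times d$ matrix of independent signs $\pm1/\sqrt d$, with $d=\lceil C\log(pJ/\xi)\rceil$. With probability at least $1-\xi/(4J)$, multiplication by $\Phi^T$ preserves the norms of any $p$ fixed vectors within a factor $1\pm0.1$ [24].

For each column $\phi$ of $\Phi$, solve $S_{j+1}z=U^T\phi$ to relative error $\eta=0.1/\sqrt{p+m}$. The exact solution has $\|z\|_{S_{j+1}}\le\|\phi\|$, so the error in $\langle z,y_i\rangle$ is at most $\eta\|\phi\|\sqrt{\sigma_i}$. The squared column norms of $\Phi$ sum to $p+m$. We therefore obtain $\Phi^TUS_{j+1}^{-1}y_i$ with error at most $0.1\sqrt{\sigma_i}$, at a further cost of $O(kd)$ per row. The squared norm $\hat\sigma_i$ of the computed vector lies in $[\sigma_i/2,2\sigma_i]$, and $\hat\tau_i=2\ell^2\hat\sigma_i$ has the required range.

**The cost.** All levels are symmetric. Thus $c_0=O(\sqrt k\,\ell\log^2(k\ell))$, and $c_j=O(\ell\log^2\ell)$ for $j\ge1$. The sizes are $s_0=O(kp+m)$ and $s_j=O(k\ell^2\Lambda h/\ell^j)$. As in (10), and using $D\le m$, the bound (4) is $\hat O(k^{5/2}(p+m))$.

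The same bound covers each of the shorter ladders, and the construction makes only $O(Jd\log(p+m))$ calls to their solvers. Run each application of Theorem 2 with failure probability $\xi/(4J)$. A union bound finishes the proof. ∎

### 8.3 Proof of Theorem 5

Write $M=A+L=S+K$, with $S$ symmetric and $K$ skew-symmetric. By (2), $S=Y^TY+L$, where $Y$ stacks $\sqrt\alpha X$, $\sqrt{\gamma/2}\,\nabla X$ and $\sqrt{\gamma/2}\,x_1^T$. Each row has at most $2k$ non-zero entries and squared norm at most $2k$. Theorem 4 gives a solver for $(S,S)$.

For $f=Xu$ and $g=Xv$, Cauchy–Schwarz gives
$$|u^TKv|\le\tfrac\gamma2\big(\|f\|\|\nabla g\|+\|\nabla f\|\|g\|\big)\le\alpha^{-1/2}\|u\|_S\|v\|_S.$$
Put $\kappa=1+1/\alpha$. Since $M^TS^{-1}M=S+K^TS^{-1}K$, the operator
$$G=\kappa^{-1}S^{-1}M^TS^{-1}M$$
is self-adjoint in the $S$ inner product, with spectrum in $[1/\kappa,1]$.

Given $\hat w$, we know the residual $M(w_L-\hat w)=X^Tr-M\hat w$. Both $S^{-1}M$ and $S^{-1}M^T$ have operator norm at most $\sqrt\kappa$ in the $S$ norm. Two solves with relative error $\eta\le1$ therefore evaluate $G(w_L-\hat w)$ within $3\eta\|w_L-\hat w\|_S$. Lemma 9 gives a solver for $(M,S)$ with $O(\sqrt\kappa\log^22\kappa)$ calls to the solver for $S$.

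Finally, $\|u\|_\infty\le\sqrt D\|u\|_S$, and $\|w_L\|_S^2=\langle Xw_L,r\rangle$ implies $\|w_L\|_S\le R_{\max}\sqrt{n/\alpha}$. Refinement to relative error $\epsilon\sqrt{\alpha/(nD)}$ proves the theorem. ∎

## 9 Proof of Lemma 6

By moving constants between tilings, we may assume that $w^*$ vanishes on all but one of the reference tiles. The remaining reference weight is a value, so its modulus is at most $V_{\max}$.

If tiles $a$ and $b$ share a facet, take two states on either side of a generic point of that facet. Their cells differ only by exchanging $a$ and $b$. Hence $|w_a^*-w_b^*|\le2V_{\max}$, and so $\|w^*\|_L\le2V_{\max}\sqrt D$.

Let $\delta_t$ be the temporal difference errors of the true value function, and let $v$ be the value of the state that follows $x_n$. Each $\delta_t$ has conditional mean zero and lies in an interval of length $2V_{\max}$, so it is conditionally $V_{\max}$-sub-Gaussian. For $u=w_L-w^*$,
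$$(A+L)u=X^T\delta-\gamma vx_n-Lw^*.$$
Put $W=X^TX+L$. We have $\operatorname{Sym}(A+L)\succeq\alpha W$, $\|x_n\|_{W^{-1}}\le1$ and $\|Lw^*\|_{W^{-1}}\le\|w^*\|_L$. Therefore
$$\alpha\|Xu\|\le\alpha\|u\|_W\le\|X^T\delta\|_{W^{-1}}+V_{\max}+2V_{\max}\sqrt D.$$

The self-normalized martingale inequality [25, Theorem 1] states that, with probability at least $1-\xi$,
$$\|X^T\delta\|_{W^{-1}}^2\le V_{\max}^2\Big(\log\frac{\det W}{\det L}+2\log\frac1\xi\Big).$$
The graph is a tree, so $\det L=1$. Also $\operatorname{tr}W\le kn+2D$, so $\det W\le(2+kn/D)^D$. Substituting these bounds proves the lemma. ∎

## 10 Proof of Theorem 7

**A circuit.** Compute $Gz$ from $z$ by additions and subtractions, forming each product $G_{ij}z_j$ by its own chain of doublings. This takes $O(s\log s)$ gates. Each gate can be written as a relation $u+v=g$ between three circuit variables. An error at one gate is multiplied by at most $\max|G_{ij}|$ on its way to an output.

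**Cells and labels.** For each circuit variable $u$, create a tile $u_j$ in each tiling $j=1,2,3$. Create three more tiles $o_1,o_2,o_3$. We use the following labelled cells.

| Role | Cell | Label |
|---|---|---|
| origin | $(o_1,o_2,o_3)$ | $0$ |
| each variable $u$ | $(u_1,o_2,u_3)$ and $(o_1,u_2,u_3)$ | $0$ |
| each gate $u+v=g$ | $(u_1,v_2,g_3)$ | $0$ |
| output $g$ of row $i$ | $(g_1,o_2,o_3)$ | $b_i$ |

A solution of $Gz=b$ fits all labels exactly. To see this, give weight $0$ to each $o_j$, weight $u$ to $u_1$ and $u_2$, and weight $-u$ to $u_3$.

**The trajectory.** List the cells in any order. Between consecutive cells $(a_1,a_2,a_3)$ and $(a_1',a_2',a_3')$, insert the cell $(e,a_2',a_3)$ with label $0$, where $e$ is a new tile. Every step now changes at most two tiles. Each new tile occurs only once, so its weight can be chosen to fit its label. The label vector $y$ therefore lies in the range of $X$, and $n=O(s\log s)$.

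Choose the rewards $r=(\alpha I+\gamma\nabla)y$ and take $R_{\max}=2\|b\|_\infty$. These data arise from a deterministic chain whose states are the time indices. By (1) and uniqueness, the fitted values of LSTD are exactly $y$.

**Recovering a solution.** Suppose that $\hat w$ fits every label within $\eta$. Define $\hat u=\hat w_{u_1}-\hat w_{o_1}$ for each circuit variable $u$. Subtracting the origin equation from the others gives $|\hat u+\hat v-\hat g|\le8\eta$ at each gate, and $|\hat g-b_i|\le2\eta$ at each output. The input variables $\hat z$ thus satisfy $\|G\hat z-b\|_\infty\le s^{O(1)}\eta$. Running the assumed algorithm with accuracy $\epsilon/s^{O(1)}$ proves the theorem. ∎
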